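\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cM}{\mathcal{M}}

\title{Influencing Bandits with Hidden Types:\\ The Minimax Cost of Learning to Shape Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender wants to maximize the share of a population that likes a chosen arm after $T$ rounds. The population is a P\'olya urn with $S$ types and $N$ initial members, reinforced by the recommendations. The recommender does not know the reinforcement law, and it sees neither the types of its users nor the composition of the urn. We determine the minimax regret up to constant factors for every $S\ge3$ and all large $T\ge N$. If the population forgets its past at rate $\beta$, the regret is of order $T^{-\beta/(1+2\beta)}$ when $N\le T^{2\beta/(1+2\beta)}$, whatever the number of types. For larger $N$ it is of order $(\omega^{4S-3}/N)^{1/(4S-1)}$, where $\omega=(N/T)^\beta$. No identifiability or rank condition is assumed, and both rates are attained by an explore-then-commit policy with a fixed exploration schedule. We obtain the corresponding rate for a population of constant size and show that adapting to $\beta$ costs at most a logarithmic factor. The first rate is also attained for all stable analytic nonlinear urns.
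\end{abstract}
\textbf{Keywords: Multi-armed Bandits, Opinion Shaping, P\'olya Urns, Hidden Types, Minimax Regret}

\section{Introduction}\label{sec:intro}

Recommendations change the preferences of those who receive them. Nadkarni, Manjunath and Moharir \cite{NMM} model this with an urn whose colours are user types. In each round a user is drawn and shown an arm, and the user's reaction determines the colour of a new ball. The recommender tries to make the population favour one arm. The urn becomes harder to move as it grows, so the rounds in which the recommender knows least are those in which it has the most influence.

In \cite{NMM} the type of each user is visible. For two types, that paper finds the optimal policy and gives logarithmic bounds on a sum of one-step regrets. It leaves the analysis for more types open. Its first proposed direction is to allow general reward-dependent transitions between types, and then to hide the types. We solve the urn version of this problem, measuring regret in the final share of the population.

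Hiding the types causes two difficulties. First, very different models can produce almost the same rewards, so the parameters cannot in general be estimated. Second, an urn passes through only about $\log(T/N)$ generations. The recommender cannot try a strategy, wait for its effect to fade, and repeat this many times. It has to predict the effect of a long campaign from one short experiment.

Let $\beta\in(0,1)$ be the rate at which the population forgets (Definition~\ref{def:class}), and put $\omega=(N/T)^\beta$. We show that the minimax regret has the order of
\begin{equation}\label{eq:rho}
\rho=\begin{cases}
T^{-\beta/(1+2\beta)} & \text{if } \omega^2N\le1,\\[2pt]
\big(\omega^{4S-3}/N\big)^{1/(4S-1)} & \text{if } \omega^2N>1 .
\end{cases}
\end{equation}
In a long campaign, which is the first case, the number of types does not affect the exponent. In a short campaign it does: when $T$ is a constant multiple of $N$, the regret is of order $N^{-1/(4S-1)}$. Our contributions are these.
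\begin{itemize}
\item When the model is known, an open-loop policy is nearly optimal, and the damage that the first $n$ rounds can do has an explicit bound. [Section~\ref{sec:known}]
\item One fixed experiment predicts the outcome of every later campaign, with an error that does not depend on how well conditioned the model is. This gives an explore-then-commit policy with regret $O(\rho)$. [Section~\ref{sec:unknown}]
\item No policy does better, even with two arms and even against the best constant arm. [Section~\ref{sec:unknown}]
\item The second rate in \eqref{eq:rho}, with $\omega=e^{-\beta T/N}$, is minimax for a population of constant size. [Section~\ref{sec:cid}]
\item The policy can adapt to $\beta$, and the first rate is attained for nonlinear reinforcement as well. [Section~\ref{sec:ext}]
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Proofs are collected in the appendix.

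\section{Related Work}\label{sec:related}

The closest work is \cite{NMM}, whose two population dynamics we keep. Shah, Blanchet and Johari \cite{SBJ} study bandits in which rewards attract users with similar tastes, and show that early mistakes have lasting effects. Their reinforcement has a prescribed form and is driven by the observed rewards, so there is no hidden dynamics to learn. We know of no earlier regret bound for an urn with hidden types and an unknown replacement law.

Learning in finite partially observed Markov decision processes has been studied under ergodicity and full-rank observations \cite{Xiong,Russo}, and under filter stability \cite{Jordan}. Those methods use a trajectory that lasts for polynomially many mixing times. Our growing urn has an unbounded state space, and the whole horizon covers only $O(\log T)$ mixing times.

The identification step builds on classical qualitative results. Two probabilistic automata that agree on short words agree on all words \cite{Paz}. The output of a bilinear system is a series in iterated integrals of its input \cite{Fliess}. Analytic and bilinear systems have universal inputs, which distinguish any two systems that can be distinguished \cite{Sussmann,SWM}. We need versions of these facts in which errors propagate linearly and uniformly over all models. For this we use an inequality of Bochi \cite{Bochi}.

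The representation of an urn through the lineage of a ball appears in \cite{BT}. Our fluid approximation is the usual one from stochastic approximation \cite{Borkar}, and the lower bound uses the two-point method \cite{Tsybakov}. The exponent $1/(4S-1)$ comes from moment matching, as does the exponent $1/(4m-2)$ for estimating an $m$-component mixture \cite{HK}.

\section{Model and Preliminaries}\label{sec:model}

There are $S$ types and $A\ge2$ arms. The urn starts with $N$ balls, and the row vector $z_t$ lists the proportions of the types at time $t$. In round $t=0,\dots,T-1$ the recommender picks an arm $A_t$ and a user of type $X_t\sim z_t$ arrives. We assume $T\ge N$.

\textbf{Reward Structure.} The user produces a reward $W_t\in\{0,1\}$ and a colour $J_t$, with an arbitrary joint law $M(W_t,J_t\mid X_t,A_t)$. Let $b_a(i)$ be the probability that type $i$ likes arm $a$, that is, gives reward 1. Let $P_a(i,j)$ be the probability that type $i$ produces colour $j$ when shown arm $a$. The recommender observes only $W_t$. It knows $N$ and $T$, but not the model $\theta=(z_0,M)$.

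\textbf{Population Dynamics.} We use the two dynamics of \cite{NMM}.
\begin{enumerate}
\item \textbf{Decreasing influence (DID).} A ball of colour $J_t$ is added. We set $\gamma_t=1/(N+t+1)$.
\item \textbf{Constant influence (CID).} The drawn ball is recoloured $J_t$. We set $\gamma_t=1/N$.
\end{enumerate}
In both, the conditional mean of $z_{t+1}-z_t$ is $\gamma_tz_t(P_{A_t}-I)$. Define the \emph{clock} $s_t=\sum_{r<t}\gamma_r$ and $L=s_T\ge1/2$. Put $\omega=(N/T)^\beta$ under DID and $\omega=e^{-\beta T/N}$ under CID. In both cases $\omega$ is within a constant factor of $e^{-\beta L}$.

For a word $w=a_1\cdots a_m$ of arms, write $|w|=m$ and $P_w=P_{a_1}\cdots P_{a_m}$. Row vectors carry the $\ell_1$ norm. Fix $K>1$.

\begin{defn}[Forgetting rate]\label{def:class}
For $\beta\in(0,1)$, the class $\cM(\beta)$ consists of the models with $\|yP_w\|\le K(1-\beta)^{|w|}\|y\|$ for every word $w$ and every $y$ whose coordinates sum to zero.
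\end{defn}

This holds if, under each arm, any two rows of $P_a$ have total variation distance at most $1-\beta$. The many-type model of \cite{NMM} is covered, with $\beta$ equal to its smallest mean reward.

\textbf{Algorithmic Goal.} The recommender maximizes $z_Tb_1$, the share of the final population that would like arm 1.

\begin{defn}[Regret]
Let $\OPT(\theta)$ be the largest value of $\E[z_Tb_1]$ over policies that know $\theta$ and see the entire past, including $z_t$, but choose $A_t$ without seeing $X_t$. The regret of a policy is $\OPT(\theta)-\E[z_Tb_1]$. The minimax regret $R^*$ is the infimum over policies of the supremum of the regret over $\cM(\beta)$.
\end{defn}

\textbf{Remark.} Hidden types can be relabelled without changing the rewards, so the goal has to be stated through preferences. If $b_1(1)>b_1(2)=\dots=b_1(S)$, it is equivalent to maximizing the share of type 1, as in \cite{NMM}. Our lower bound uses models of this kind.

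Throughout, $k=2S-2$. The positive constants $c,C$, those implied by $\asymp$, and the meaning of ``large'' depend only on $S,A,K,\beta$, unless we say otherwise.

\section{Preference Shaping with a Known Model}\label{sec:known}

A \emph{control} $u$ assigns a probability vector $u(s)$ over the arms to each clock time $s$. To \emph{run} it, draw $A_t$ from the average of $u$ over $[s_t,s_{t+1}]$. Its \emph{fluid path} solves $\dot\zeta=\zeta(\sum_au_aP_a-I)$. When $\zeta(0)=z$,
\begin{equation}\label{eq:series}
\zeta(s)=e^{-s}\sum_wI_w(s)\,zP_w,\qquad
I_{a_1\cdots a_m}(s)=\int_{0<r_1<\dots<r_m<s}\ \prod_{i}u_{a_i}(r_i)\,dr .
\end{equation}
Since $\sum_{|w|=m}I_w(s)=s^m/m!$, the weights $e^{-s}I_w(s)$ form a probability distribution on words, with Poisson length. Hence two fluid paths of a model in $\cM(\beta)$ under the same control satisfy
\begin{equation}\label{eq:stable}
\|\zeta(s)-\tilde\zeta(s)\|\le Ke^{-\beta s}\|\zeta(0)-\tilde\zeta(0)\| .
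\end{equation}

\begin{lem}\label{lem:fluid}
Take any policy. Let $u$ be a possibly random control whose average over each $[s_r,s_{r+1}]$ is the conditional law of $A_r$ given the past. Let $\zeta$ be its fluid path with $\zeta(s_{t_0})=z_{t_0}$. Conditionally on the past at time $t_0$, for $t\ge t_0$ and $p\ge1$,
\[
\big(\E\|z_t-\zeta(s_t)\|^p\big)^{1/p}\le C\sqrt{p\gamma_{t_0}} .
\]
Under DID with $t_0=0$, we also have $\E\|z_T-\zeta(L)\|\le C(1+L)N^{-1/2}e^{-\min(\beta,1/2)L}$.
\end{lem}

Let $V_n(z)$ be the supremum of $\zeta(L)b_1$ over controls, given $\zeta(s_n)=z$. Define the \emph{damage}
\[
D(n)=\min(s_n,1)\,e^{-\beta(L-s_n)} .
\]

\begin{thm}\label{thm:known}
Whatever is played in the first $n$ rounds, $\OPT(\theta)\le V_n(z_n)+C(D(n)+\sqrt{\gamma_n})$. A control chosen at round $n$ and run to the end earns its fluid value from $z_n$, up to $C\sqrt{\gamma_n}$ in conditional expectation.
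\end{thm}

Thus the first $n$ rounds can be spent freely at a cost of order $D(n)$. It remains to find how much can be learned in them.

\section{Preference Shaping with an Unknown Model}\label{sec:unknown}

\begin{thm}\label{thm:main}
Under DID, let $S\ge3$, $A\ge2$ and $\beta\in(0,1)$. For all large $T$ and all $1\le N\le T$,
\[
c\rho\le R^*\le C\rho ,
\]
with $\rho$ as in \eqref{eq:rho}. Algorithm~\ref{alg:etc} attains the upper bound, which also holds for $S=2$.
\end{thm}

The theorem balances $D(n)$ against the \emph{uncertainty} left after $n$ rounds,
\[
U(n)=n^{-1/2}\min(s_n,1)^{-k}.
\]
Direct substitution gives $D(n^*)\asymp U(n^*)\asymp\rho$ for
\begin{equation}\label{eq:nstar}
n^*=\begin{cases}
\lceil T^{2\beta/(1+2\beta)}\rceil & \text{if }\omega^2N\le1,\\[2pt]
\lceil (N/8)(\omega^2N)^{-1/(4S-1)}\rceil & \text{if }\omega^2N>1 .
\end{cases}
\end{equation}
In the second regime, a larger initial population gives more samples per unit of change but forgets more slowly. By \eqref{eq:rho}, it lowers the rate exactly when $\beta<1/(4S-3)$.

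The lemmas of this section hold under both dynamics, provided $n\le N$ under CID.

\subsection{An Explore-Then-Commit Algorithm}

Take two kernels from $\cM(\beta)$ and two compositions $z,z'$, and set
\begin{equation}\label{eq:f}
f(w)=zP_wb_1-z'P'_wb'_1,\qquad \|f\|_\infty=\sup_w|f(w)| .
\end{equation}
By \eqref{eq:series}, their fluid values under any common control differ by at most $\|f\|_\infty$. The next lemma says that short words control this quantity, however degenerate the two models are.

\begin{lem}\label{lem:short}
$\|f\|_\infty\le C\max_{|w|\le k}|f(w)|$.
\end{lem}

The recommender cannot show a chosen word to a lineage of users. It can, however, vary its mixture of arms so that different words leave different traces over time. Let $\bar a$ denote the equal mixture of arm $a$ and arm 1.

\begin{lem}\label{lem:schedule}
There is a piecewise constant control $u^\circ$ on $[0,1]$, with values among the $\bar a$ and depending only on $S$ and $A$, whose iterated integrals $I^\circ_w$, $|w|\le k$, are linearly independent functions on $[0,1]$.
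\end{lem}

In Algorithm~\ref{alg:etc}, $\alpha\le1/2$ is a small constant fixed in the proof of Lemma~\ref{lem:predict}.

\begin{algorithm}[h]
\caption{Explore-then-commit with commitment time $n$}\label{alg:etc}
Put $t_0=\lceil(1-\alpha)n\rceil$ and $x=s_n-s_{t_0}$. Play arbitrarily before round $t_0$\;
In rounds $t_0,\dots,n-1$ run the control $u^\circ((s-s_{t_0})/x)$. Let $p_t\ge1/2$ be the probability given to arm 1\;
For $|v|\le k$ compute $\hat m_v=x^{-1}\sum_{t=t_0}^{n-1}\gamma_t\,I^\circ_v((s_t-s_{t_0})/x)\,W_t\mathbf 1\{A_t=1\}/p_t$\;
Choose a kernel $M$ from $\cM(\beta)$ and a composition $z$ minimizing $\max_{|v|\le k}|\hat m_v-m_v(M,z)|$. Here $m_v(M,z)=\int_0^1I^\circ_v(\tau)\,\zeta(s_{t_0}+x\tau)b_1\,d\tau$, and $\zeta$ is the fluid path of $M$ from $z$ under the control of line 2\;
For a control $u$ on $[s_n,L]$, let $\hat Y(u)$ be the fluid value in the fitted model of the control of line 2 followed by $u$. Run a control that maximizes $\hat Y$ to within $1/T$\;
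\end{algorithm}

\begin{lem}\label{lem:predict}
Let $n\ge2/\alpha$, and let $Y(u)$ be the true fluid value of $u$ started from $z_n$. For all $p\ge1$,
\[
\Big(\E\sup_u|\hat Y(u)-Y(u)|^p\Big)^{1/p}\le C\sqrt p\,U(n).
\]
\end{lem}

\subsection{A Matching Lower Bound}

We construct two models that call for opposite choices from the first round, and whose difference reaches the rewards only after $k$ generations.

Let $d=S-1\ge2$ and $q=\beta/(4S)$. Use the affine coordinates
\[
\xi_1(z)=z(S)-z(S-1),\qquad \xi_j(z)=z(S-j)-q\quad(2\le j\le d).
\]
Give each arm a sign $\sigma=\pm1$, with both signs present. Under every arm the reward is 1 exactly when the user has type 1, so the goal is to maximize $\xi_d$. For $h=\pm1$ and small $\Delta>0$, put $\beta'=\beta+\varepsilon\Delta$ and define model $h$ by
\begin{equation}\label{eq:hard}
\begin{aligned}
\xi_1(zP_\sigma)&=(1-\beta')\xi_1(z)+\varepsilon\big(\sigma+h\Delta\xi_d(z)\big),\\
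\xi_2(zP_\sigma)&=\varepsilon\sigma\xi_1(z),\qquad
\xi_j(zP_\sigma)=\varepsilon\xi_{j-1}(z)\quad(3\le j\le d).
\end{aligned}
\end{equation}
The constant $\varepsilon>0$ satisfies $\varepsilon\le\min(q/2,1-\beta)$ and $2S\varepsilon\le(K-1)(1-\beta)$. Evaluating \eqref{eq:hard} at the vertices of the simplex gives stochastic matrices with all entries at least $q/2$. Both models start from the same $z_0$, each of whose proportions is within $1/N$ of the point $\xi=0$.

Both models lie in $\cM(\beta)$. Indeed, the linear part of \eqref{eq:hard} contracts $\max_j|\xi_j|$ by $1-\beta$, and it maps the coordinates $j\ge2$ to at most $\varepsilon\max_j|\xi_j|$. For a zero-sum vector $y$ with coordinate increments $\xi$, we have $\max_j|\xi_j|\le\|y\|\le|\xi_1|+2\sum_{j\ge2}|\xi_j|$. Together these give the bound in Definition~\ref{def:class}.

The coordinate $\xi_1$ is a slowly fading memory of past signs, and an arm is productive when its sign agrees with that memory. The feedback $h\Delta\xi_d$ breaks the tie between the two signs.

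\begin{lem}\label{lem:commit}
In model $h$, consider fluid paths from $\xi=0$ driven by signs $\sigma(s)\in\{\pm1\}$. The choice $\sigma\equiv h$ maximizes $\xi_d(L)$. Suppose $s_n\le L-1/4$ and $\Delta L\le1$. Then any $\sigma$ with $h\int_0^{s_n}e^{\beta'r}\sigma(r)\,dr\le0$ falls short of the maximum by at least $c\min(\Delta,D(n))$.
\end{lem}

\begin{lem}\label{lem:test}
There is a constant $c_0>0$ such that, if $\Delta\le c_0\min(1,U(n))$, then under any deterministic policy the laws of $(W_0,\dots,W_{n-1})$ in the two models have total variation distance at most $1/2$.
\end{lem}

\section{Preference Shaping with Constant Influence}\label{sec:cid}

The same arguments apply with the clock $s_t=t/N$.

\begin{thm}\label{thm:cid}
Under CID, let $S\ge3$, $A\ge2$, $T\ge N$ and $\omega=e^{-\beta T/N}$. There is a constant $C_0$ such that
\[
R^*\asymp\big(\omega^{4S-3}/N\big)^{1/(4S-1)}\qquad\text{if }\ \omega^2N\ge C_0 .
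\]
Otherwise $R^*\le CN^{-1/2}$.
\end{thm}

With a bounded number of visits per user, the regret is of order $N^{-1/(4S-1)}$. It reaches $N^{-1/2}$, the scale of the urn's own fluctuations, after $(\log N)/(2\beta)+O(1)$ visits per user, and no sooner.

\section{Extensions}\label{sec:ext}

Both extensions concern DID.

\subsection{Unknown forgetting rate}

The commitment time $n^*$ depends on $\beta$. Suppose only a lower bound $\beta_0\le\beta$ is known. Use the class $\cM(\beta_0)$ and its constant $\alpha$. Put $n_0=\lceil2/\alpha\rceil$, $n_{j+1}=\lfloor n_j/(1-\alpha)\rfloor$ and $e_j=U(n_j)\log T$.

For $j=1,2,\dots$, carry out lines 2--4 of Algorithm~\ref{alg:etc} with $n=n_j$, for which $t_0=n_{j-1}$. Commit as in line 5 if $n_{j+1}>T$, or if requiring $u$ to begin with the next experiment would lower $\sup_u\hat Y(u)$ by more than $3e_j$. Otherwise continue.

\begin{thm}\label{thm:adapt}
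For every $\beta\in[\beta_0,1)$ and large $T$, this policy has regret at most $C\rho\log T$ on $\cM(\beta)$. The constants may also depend on $\beta_0$.
\end{thm}

\subsection{Nonlinear reinforcement}

Users may react to the state of the whole population, as in nonlinear urns \cite{HLS}. Let $\vartheta$ be an unknown parameter in a known compact set $\Theta\subset\mathbb R^m$. Under arm $a$, let the new colour have law $G_a(z,\vartheta)$ and the reward have mean $g_a(z,\vartheta)$. These known functions are real analytic near $\mathcal Z\times\Theta$, where $\mathcal Z$ is the simplex. The goal is to maximize $g_1(z_T,\vartheta)$. Assume that the solutions of $\dot\zeta=\sum_au_aG_a(\zeta,\vartheta)-\zeta$ satisfy \eqref{eq:stable} for all $\vartheta$ and all controls.

\begin{thm}\label{thm:analytic}
For $N\le T^{2\beta/(1+2\beta)}$, an explore-then-commit policy with a fixed exploration control has regret $O(T^{-\beta/(1+2\beta)})$, uniformly in $\vartheta$ and $z_0$. The constant depends on the family.
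\end{thm}

The class $\cM(\beta)$ is such a family, so the exponent cannot be improved in general.

\section{Concluding Remarks}\label{sec:conclude}

With hidden types, the cost of learning is set by the round at which the uncertainty $U(n)$ meets the damage $D(n)$. One non-adaptive experiment ending at that round is minimax optimal.

Several questions remain. The lower bound needs three types and a general kernel. Two types, or the particular reinforcement rule of \cite{NMM}, may allow faster rates. Some of our constants come from compactness, and we have not bounded their growth in $S$ or the cost of fitting and planning. The competition between two recommenders proposed in \cite{NMM} is not treated here.

\begin{thebibliography}{16}
\bibitem{NMM} V. Nadkarni, D. Manjunath, and S. Moharir, ``Influencing bandits: Arm selection for preference shaping,'' arXiv:2403.00036, 2024.
\bibitem{SBJ} V. Shah, J. Blanchet, and R. Johari, ``Bandit learning with positive externalities,'' in \emph{NeurIPS}, 2018.
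\bibitem{Xiong} Y. Xiong, N. Chen, X. Gao, and X. Zhou, ``Sublinear regret for learning POMDPs,'' arXiv:2107.03635, 2021.
\bibitem{Russo} A. Russo, A. M. Metelli, and M. Restelli, ``Spectral learning for infinite-horizon average-reward POMDPs,'' in \emph{NeurIPS}, 2025.
\bibitem{Jordan} P. Jordan and M. Kamgarpour, ``Model-based learning of near-optimal finite-window policies in POMDPs,'' arXiv:2604.01024, 2026.
\bibitem{Paz} A. Paz, \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.
\bibitem{Fliess} M. Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol. 109, 1981.
\bibitem{Sussmann} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol. 12, 1979.
\bibitem{SWM} E. D. Sontag, Y. Wang, and A. Megretski, ``Input classes for identifiability of bilinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 54, 2009.
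\bibitem{Bochi} J. Bochi, ``Inequalities for numerical invariants of sets of matrices,'' \emph{Linear Algebra Appl.}, vol. 368, 2003.
\bibitem{BT} A. Bandyopadhyay and D. Thacker, ``A new approach to P\'olya urn schemes and its infinite color generalization,'' arXiv:1606.05317, 2016.
\bibitem{Borkar} V. S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge Univ. Press, 2008.
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{HK} P. Heinrich and J. Kahn, ``Strong identifiability and optimal minimax rates for finite mixture estimation,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{HLS} B. M. Hill, D. Lane, and W. Sudderth, ``A strong law for some generalized urn processes,'' \emph{Ann. Probab.}, vol. 8, 1980.
\bibitem{GR} R. C. Gunning and H. Rossi, \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.
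\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:fluid}}
We have
\[
z_{r+1}=z_r+\int_{s_r}^{s_{r+1}}z_r\Big(\sum_au_a(s)P_a-I\Big)ds+\gamma_r\eta_r,
\]
where the $\eta_r$ are bounded martingale differences. Let block $j\ge0$ consist of the rounds $r\in[t_0,t)$ with $j\le s_t-s_{r+1}<j+1$. Its clock length is at most 2. Let $v_j$ be the sum of $\gamma_r^2$ over the block, and $H_j$ the largest norm of a partial sum of $\gamma_r\eta_r$ in it.

Restart the fluid path from the urn's composition at the start of block $j$. By Gronwall's inequality, the two are within $C(H_j+v_j)$ at the end of the block. The maximal Azuma--Hoeffding inequality gives $(\E H_j^p)^{1/p}\le C\sqrt{pv_j}$. Propagating these discrepancies by \eqref{eq:stable} and adding them,
\[
\big(\E\|z_t-\zeta(s_t)\|^p\big)^{1/p}\le C\sqrt p\sum_je^{-\beta j}\sqrt{v_j}.
\]
The first claim follows from $v_j\le2\gamma_{t_0}$. Under DID, $\gamma_r\asymp e^{-s_r}/N$. For $t=T$ this gives $v_j\le Ce^{j-L}/N$, and only $j\le L$ occur. The second claim follows. \qed

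\subsection{Proof of Theorem~\ref{thm:known}}
A round moves the composition by at most $2\gamma_t$. So any two compositions reachable at round $n$ are within $4\min(s_n,1)$, and by \eqref{eq:stable} their values of $V_n$ differ by at most $CD(n)$. By Lemma~\ref{lem:fluid} with $t_0=n$, an optimal policy earns at most $C\sqrt{\gamma_n}$ more than the mean of $V_n$ at its own composition. This proves the first claim. The second is Lemma~\ref{lem:fluid} again. \qed

\subsection{Proof of Lemma~\ref{lem:short}}
We use \cite[Theorem A]{Bochi}. If $\Sigma$ is a bounded set of operators on an $m$-dimensional normed space, every product of $m$ elements of $\Sigma$ has norm at most
\[
C(m)\,r(\Sigma)\sup_{R\in\Sigma}\|R\|^{m-1}.
\]
Here $r(\Sigma)$ is the joint spectral radius, and $C(m)$ does not depend on the norm. The real case follows from the complex one by complexification.

For a bounded function $g$ on words, let $(R_vg)(w)=g(vw)$. The vectors $(zP_v,z'P'_v)$ lie in the hyperplane of $\mathbb R^{2S}$ on which the two halves have equal sums. Hence the matrix $(f(vw))_{v,w}$ has rank at most $2S-1$.

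Let $\mathcal V$ be the span of the differences $R_vf-R_{v'}f$, with the supremum norm. It has dimension at most $2S-1$, and each $R_a$ maps it to itself with norm at most 1. Every $g\in\mathcal V$ has the form $g(w)=yP_wb_1-y'P'_wb'_1$ with $y,y'$ zero-sum, so $\|R_vg\|_\infty\le C_g(1-\beta)^{|v|}$. Therefore $\{R_v:|v|=i\}$ has joint spectral radius at most $(1-\beta)^i$ on $\mathcal V$. Applying Bochi's inequality to this set with $i$ large gives $\ell=\ell(S,\beta)$ such that $\|R_w\|\le1/4$ on $\mathcal V$ whenever $|w|=\ell$. Taking $g=R_vf-f$, we get $|f(vw)-f(w)|\le\|f\|_\infty/2$ for all $v$ and all such $w$. Hence
\begin{equation}\label{eq:ell}
\|f\|_\infty\le2\max_{|w|\le\ell}|f(w)| .
\end{equation}

Suppose the lemma fails. Then a sequence of normalized functions $f/\|f\|_\infty$ converges pointwise to a function $g$ that vanishes on words of length at most $k$. By \eqref{eq:ell}, $g\ne0$. The matrix $(g(vw))$ has rank at most $2S-1$, because its minors are limits of minors.

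Let $a_1\cdots a_m$ be a shortest word on which $g\neq0$. The submatrix with rows $a_1\cdots a_i$ and columns $a_{j+1}\cdots a_m$, for $0\le i,j\le m$, is triangular with nonzero diagonal. Thus $m+1\le2S-1$, which contradicts $m>k$. \qed

\subsection{Proof of Lemma~\ref{lem:schedule}}
Work in the algebra spanned by words, with words longer than $k$ set to zero. Associate to a control the invertible element $\Gamma(s)=\sum_{|w|\le k}I_w(s)\,w$. Playing $\bar a$ for a time $r$ multiplies $\Gamma$ on the right by $\exp(r\bar a)$.

The products $\exp(r_1\bar a_1)\cdots\exp(r_m\bar a_m)$ with $r_i>0$ span the algebra. Indeed, they are polynomials in the $r_i$, the coefficient of $r_1\cdots r_m$ is $\bar a_1\cdots\bar a_m$, and the $\bar a$ span the same space as the arms. So any control can be extended until $\Gamma$ leaves a given proper subspace. After finitely many extensions the values of $\Gamma$ span the algebra, which means that the $I_w$ are linearly independent. Rescaling time to $[0,1]$ multiplies each $I_w$ by a nonzero constant. \qed

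\subsection{Proof of Lemma~\ref{lem:predict}}
We have $x\le2\alpha$ and, once $\alpha$ is fixed, $x\asymp n\gamma_{t_0}\asymp\min(s_n,1)$. Let $Z=\max_v|\hat m_v-m_v(M,z_{t_0})|$ for the true kernel $M$.

The variable $W_t\mathbf 1\{A_t=1\}/p_t$ lies in $[0,2]$ and has conditional mean $z_tb_1$. So $\hat m_v$ has three sources of error. The martingale error has $L^p$ norm at most $C\sqrt{p\gamma_{t_0}/x}$. Replacing $z_t$ by the fluid path costs $C\sqrt{p\gamma_{t_0}}$, by Lemma~\ref{lem:fluid}. The Riemann sum error is at most $C\gamma_{t_0}/x$. Hence $(\E Z^p)^{1/p}\le C\sqrt{p/n}$.

Let $f$ be as in \eqref{eq:f} for the true pair $(M,z_{t_0})$ and the fitted pair. Their values of $m_v$ differ by at most $2Z$. By \eqref{eq:series}, this difference equals
\[
\sum_{|w|\le k}Q_{vw}\,x^{|w|}f(w)+O\big(x^{k+1}\|f\|_\infty\big),\qquad
Q_{vw}=\int_0^1e^{-x\tau}I^\circ_v(\tau)I^\circ_w(\tau)\,d\tau .
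\]
By Lemma~\ref{lem:schedule}, $Q$ is positive definite, uniformly for $x\le1$. Inverting $Q$ and using Lemma~\ref{lem:short},
\[
x^k\|f\|_\infty\le C\max_{|w|\le k}x^{|w|}|f(w)|\le C_1\big(Z+x^{k+1}\|f\|_\infty\big),
\]
where $C_1$ does not depend on $\alpha$. Fix $\alpha\le\min(1/2,1/(4C_1))$. Then $\|f\|_\infty\le2C_1x^{-k}Z$.

Finally, $|\hat Y(u)-Y(u)|\le\|f\|_\infty+\|z_n-\zeta(s_n)\|$ for all $u$, where $\zeta$ is the true fluid path from $z_{t_0}$. Lemma~\ref{lem:fluid} bounds the last term, since $\gamma_{t_0}\le2/n$. \qed

\subsection{Proof of Lemma~\ref{lem:commit}}
Changing the signs of $h$, $\sigma$ and $\xi_1$ together preserves the dynamics, so take $h=1$. The fluid equations are
\[
\dot\xi_1=-\beta'\xi_1+\varepsilon(\sigma+\Delta\xi_d),\qquad
\dot\xi_2=-\xi_2+\varepsilon\sigma\xi_1,\qquad
\dot\xi_j=-\xi_j+\varepsilon\xi_{j-1}\quad(j\ge3).
\]
They give
\[
\xi_d(s)=\int_0^s\kappa(s-r)\sigma(r)\xi_1(r)\,dr,\qquad
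\kappa(r)=\frac{\varepsilon^{d-1}r^{d-2}e^{-r}}{(d-2)!}.
\]
Let $\xi^*$ be the path for $\sigma\equiv1$. Picard iteration of the integral equations, whose kernels are nonnegative, shows that $|\xi_j|\le\xi^*_j$ for all $j$. This proves the first claim. Also $c\min(r,1)\le\xi_1^*(r)\le1$.

The shortfall is $\int_0^L\kappa(L-s)(\xi_1^*-\sigma\xi_1)(s)\,ds$, and the integrand is nonnegative. It suffices to show, for $s\in[L-1/4,L]$, that $(\xi_1^*-\xi_1)(s)\ge cD(n)$ and $(\xi^*_1+\xi_1)(s)\ge c\Delta$.

For the first bound, $\xi_d\le\xi^*_d$ and the hypothesis on $\sigma$ give
\[
(\xi_1^*-\xi_1)(s)\ge\varepsilon e^{-\beta's}\int_0^{s_n}e^{\beta'r}(1-\sigma(r))\,dr
\ge\varepsilon e^{-\beta'L}\int_0^{s_n}e^{\beta'r}dr\ge cD(n),
\]
where the last step uses $\Delta L\le1$.

For the second, put $\psi=\xi_1^*+\xi_1\ge0$. Then
\[
\dot\psi=-\beta'\psi+\varepsilon(1+\sigma)+\varepsilon\Delta(\xi_d^*+\xi_d),
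\]
and both source terms are nonnegative. Note that $s\ge1/4$. It follows that $\psi\le2\psi(s)$ on $[s-1/4,s]$, and that
\[
\int_{s-1/4}^s(1+\sigma)\le\frac{2\psi(s)}{\varepsilon},\qquad
\psi(s)\ge\frac{\varepsilon\Delta}2\int_{s-1/8}^s(\xi^*_d+\xi_d).
\]
The function $\xi_1^*+\sigma\xi_1$ is nonnegative and at least $2\xi_1^*-(1+\sigma)-\psi$. For $r\in[s-1/8,s]$, integrate it against $\kappa(r-\cdot)$ over $[s-1/4,r]$. This gives $(\xi_d^*+\xi_d)(r)\ge c-C\psi(s)$. Thus $\psi(s)\ge(\varepsilon\Delta/16)(c-C\psi(s))$, and so $\psi(s)\ge c\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}
By Pinsker's inequality, it suffices to bound the Kullback--Leibler divergence by $1/2$. Put $x=s_n$, and let $x_1\le q/8$ be a small constant.

If $x>x_1$, reveal all types and colours. The transition probabilities are at least $q/2$ and differ by $O(\Delta)$. The divergence is therefore at most $Cn\Delta^2\le Cc_0^2x_1^{-2k}$.

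Now let $x\le x_1$. Then $n\le N$ and $1/N\le2x_1$, and the share of type 1 stays in $[q/2,2q]$ during the first $n$ rounds. We drive two urns $z^+$ and $z^-$ by the same arms and rewards. Given $W_t$, draw the pair $(X_t,J_t)$ of urn $h$ from its conditional law in model $h$, and couple the two pairs maximally using an independent uniform variable. Let $\mathsf P^h$ be the law under which $W_t$ has conditional mean $z_t^h(1)$. Under $\mathsf P^h$, the rewards and the urn $z^h$ follow model $h$.

Both urns are functions of the past rewards and uniform variables. With $\delta(t)=\xi(z^+_t)-\xi(z^-_t)$, the chain rule bounds the divergence by
\begin{equation}\label{eq:kl}
C\sum_{t<n}\E^+\big[\delta_d(t)^2\big].
\end{equation}
All expectations and $L^2$ norms below are under $\mathsf P^+$, and the constants do not depend on $x_1$.

\emph{Size of the coordinates.} Let $a_j=\max_{t\le n}\|\xi_j(z^+_t)\|_{L^2}$. Then $a_1\le C(x+1/N)$. By \eqref{eq:hard}, $a_j\le x(a_j+a_{j-1})+CN^{-1/2}$ for $j\ge2$. Hence $a_d\le C(x^d+N^{-1/2})$.

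\emph{Noise in the difference.} The two pairs disagree in round $t$ with conditional probability at most $C(\|\delta(t)\|+\Delta)$. The distance between the urns grows only on a disagreement, and then by at most $4\gamma_t$. Gronwall's inequality gives $\E\|\delta(t)\|\le C\Delta$. So each round has a disagreement with probability at most $C\Delta$, and the martingale part of $\delta(t)$ has $L^2$ norm at most $C\sqrt{\Delta/N}$.

\emph{Drift of the difference.} The urn $z^-$ receives rewards with mean $z_t^+(1)$ in place of $z_t^-(1)$. This changes its drift by $O(\gamma_t|\delta_d|)$. Put $\mu_j=\max_{t\le n}\|\delta_j(t)\|_{L^2}$. By \eqref{eq:hard},
\begin{align*}
\mu_1&\le Cx(\mu_1+\mu_d+\Delta a_d)+C\sqrt{\Delta/N},\\
\mu_j&\le Cx(\mu_j+\mu_{j-1}+\mu_d)+C\sqrt{\Delta/N}\qquad(2\le j\le d).
\end{align*}
For small $x_1$, absorb $Cx\mu_j$ on the left and substitute successively. This gives $\mu_d\le C(x^d\Delta a_d+x\mu_d+\sqrt{\Delta/N})$. Absorbing once more, $\mu_d\le C(\Delta x^{2d}+\sqrt{\Delta/N})$.

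Since $2d=k$, the bound \eqref{eq:kl} is at most $C(n\Delta^2x^{2k}+\Delta)\le C(c_0^2+c_0)$. Fixing $x_1$ and then taking $c_0$ small settles both cases. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
By Theorem~\ref{thm:known} and Lemma~\ref{lem:predict}, Algorithm~\ref{alg:etc} has regret at most $C(D(n)+U(n))$. Taking $n=n^*$ proves the upper bound.

For the lower bound, take $n=n^*$ and $\Delta=c_0U(n)\asymp\rho$. Uniformly in $N$, the rate $\rho$ is at most a negative power of $T$. So for large $T$ the hypotheses of Lemmas~\ref{lem:commit} and~\ref{lem:test} hold. We bound the average regret over the two models, and may therefore assume that the policy is deterministic.

Let $\sigma(s)$ be the sign of $A_t$ for $s\in[s_t,s_{t+1})$, and let
\[
E_h=\Big\{h\int_0^{s_n}e^{\beta'r}\sigma(r)\,dr\le0\Big\}.
\]
These two events depend only on the first $n$ rewards, and at least one of them always occurs. Lemma~\ref{lem:test} gives $\mathsf P^+(E_+)+\mathsf P^-(E_-)\ge1/2$. By Lemma~\ref{lem:commit}, in one of the two models the mean fluid shortfall relative to $\sigma\equiv h$ is at least $c\rho$.

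By Lemma~\ref{lem:fluid} and \eqref{eq:stable}, passing from fluid paths started at $\xi=0$ to the urn changes this shortfall by at most
\begin{equation}\label{eq:err}
C(1+L)N^{-1/2}e^{-\min(\beta,1/2)L}.
\end{equation}
If $\omega^2N\le1$, this is at most $CT^{-\min(\beta,1/2)}\log T=o(\rho)$. If $\omega^2N>1$, then
\begin{equation}\label{eq:rhoN}
\rho=N^{-1/2}(\omega^2N)^{(4S-3)/(8S-2)} .
\end{equation}
Since $L+\omega^2N\to\infty$ as $T\to\infty$, \eqref{eq:err} is again $o(\rho)$, uniformly in $N$. \qed

\subsection{Proof of Theorem~\ref{thm:cid}}
Suppose $\omega^2N\ge C_0$. Then $N\ge C_0$ and $L\le(\log N)/(2\beta)$. Repeat the preceding proof with the second line of \eqref{eq:nstar}. The error \eqref{eq:err} is replaced by $CN^{-1/2}$. By \eqref{eq:rhoN}, this is an arbitrarily small multiple of $\rho$ when $C_0$ is large.

If $\omega^2N<C_0$ and $N$ is large, take $n=\lceil N/8\rceil$, for which $D(n)+U(n)\le CN^{-1/2}$. For bounded $N$ the claim is trivial. \qed

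\subsection{Proof of Theorem~\ref{thm:adapt}}
The experiments do not depend on the data, so we may define events on a run that never commits. Apply Lemmas~\ref{lem:fluid} and~\ref{lem:predict} with $p=2\log T$ and a union bound over the $O(\log T)$ stages. With probability at least $1-1/T$, the following hold for every $j$. The prediction error at $n_j$ is at most $e_j$, and $z_{n_{j+1}}$ is within $e_j$ of the fluid path from $z_{n_j}$. We work on this event.

Let $\lambda_j$ be the amount by which requiring the next experiment lowers $\sup_uY(u)$ at $n_j$. Its estimate is accurate to $2e_j$, and $\lambda_j\le CD(n_{j+1})$ by \eqref{eq:stable}. If $n_j\le n^*$, then $n_{j+1}\le2n^*\le T$ and $\lambda_j\le C\rho\le e_j$. So the policy does not commit before the first index $j^*$ with $n_{j^*}>n^*$. At that round, Theorem~\ref{thm:known} gives $V_{n_{j^*}}(z_{n_{j^*}})\ge\OPT(\theta)-C\rho$.

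Each later decision to continue has $\lambda_j\le5e_j$. Since $V_n$ is 1-Lipschitz, it lowers the value by at most $6e_j$. Committing at $n_j$ loses at most $2e_j+1/T$ in fluid value, and running the control costs a further $C\sqrt{\gamma_{n_j}}$ in expectation. The $e_j$ decrease geometrically, so the total loss is at most $Ce_{j^*}\le C\rho\log T$. \qed

\subsection{Proof of Theorem~\ref{thm:analytic}}
The proofs of Lemma~\ref{lem:fluid} and Theorem~\ref{thm:known} use only \eqref{eq:stable} and Lipschitz continuity, so both results hold here. For a control $u$ on $[0,\infty)$ and a bounded interval $B$, let
\[
Y_{u,B}(z,\vartheta)=\frac1{|B|}\int_B\sum_au_a(s)\,g_a(\zeta(s),\vartheta)\,ds,\qquad\zeta(0)=z .
\]
On the compact set $\mathcal X=(\mathcal Z\times\Theta)^2$, put $F_{u,B}=Y_{u,B}(z,\vartheta)-Y_{u,B}(z',\vartheta')$.

\emph{Holomorphic extension.} Choose $\ell$ with $Ke^{-\beta\ell}\le1/8$. Up to time $\ell$, the flows are holomorphic and bounded on a fixed complex neighbourhood of $\mathcal Z\times\Theta$, uniformly in $u$. At points of $\mathcal Z\times\Theta$, the $z$-derivative of the time-$\ell$ map has complex operator norm at most $1/4$. By Cauchy's estimates, it is at most $1/2$ within some fixed distance $r$ of that set. A sufficiently small complex perturbation of $(z,\vartheta)$ therefore stays within $r$ of the real path at all multiples of $\ell$. Hence all $F_{u,B}$ are holomorphic and uniformly bounded on one neighbourhood $\Omega$ of $\mathcal X$.

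\emph{Finite domination.} Say that $F_1,\dots,F_J$ \emph{dominate} a family if $|F|\le C\max_j|F_j|$ on $\mathcal X$ for all its members $F$, with one constant $C$. Every uniformly bounded holomorphic family on $\Omega$ is dominated by finitely many of its members. To see this, fix a point of $\mathcal X$. The ring of germs there is Noetherian, so finitely many members $F_j$ generate the ideal of the family. Cartan's division theorem with bounds \cite[Ch.~II, Sec.~D]{GR} gives a neighbourhood of the point and a constant $C$ with the following property. Every bounded holomorphic $F$ on $\Omega$ whose germ lies in the ideal equals $\sum_jh_jF_j$ on that neighbourhood, with $|h_j|\le C\sup_\Omega|F|$. Finitely many such neighbourhoods cover $\mathcal X$.

\emph{One experiment suffices.} We claim that there are a control $u^\circ$ of finite duration and intervals $B_1,\dots,B_J$ within that duration such that the $F_{u^\circ,B_j}$ dominate all $F_{u,B}$ with $u$ extending $u^\circ$. Start with any finite control and one interval. If the claim fails for the current choice, finite domination gives a single $F_{u,B}$, with $u$ extending the current control, that the current list does not dominate. Extend the control along $u$ until it covers $B$, and add $B$ to the list. If this never stopped, we would have a uniformly bounded sequence in which no member is dominated by its predecessors. That contradicts finite domination.

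\emph{The policy.} Start $u^\circ$ at round $n=\lceil T^{2\beta/(1+2\beta)}\rceil$. It ends by round $Cn$. The $\gamma_t$-weighted average reward over the rounds corresponding to $B_j$ estimates $Y_{u^\circ,B_j}(z_n,\vartheta)$ with mean error $O(n^{-1/2})$, as in Lemma~\ref{lem:predict}. Fit $(z,\vartheta)$ by minimizing the largest of these $J$ discrepancies.

By domination, the fitted model predicts every $Y_{u,B}$ with $u$ extending $u^\circ$, with a uniform error of mean $O(n^{-1/2})$. The same holds for the terminal value $g_1$: continue $u$ with arm 1 past the horizon, and let $B$ shrink to the horizon from the right. Commit to a nearly best continuation in the fitted model. By Theorem~\ref{thm:known}, the regret is $O(n^{-1/2}+(n/T)^\beta)=O(T^{-\beta/(1+2\beta)})$. \qed

\end{document}
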